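# Nonparametric Quantile Estimation with Exact Coverage Using Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate of the $\alpha$-quantile of $m(X)$, where $m$ is expensive to evaluate, is often used as a bound which a new value of $m(X)$ should respect with probability $\alpha$. A randomized order statistic has exactly this coverage, but converges only at the rate $n^{-1/2}$. The importance sampling surrogate estimate of Kohler and Tent converges much faster if the surrogate is good, but may have almost no coverage otherwise. We construct an estimate which has exact coverage for every surrogate and every $m$ with continuous output distribution, and which attains the rate of Kohler and Tent under their assumptions. Weighted sample quantiles whose weights and level are chosen in advance cannot combine exact coverage with any reduction of the asymptotic variance. For these estimates we determine the sharp asymptotic trade-off between mean squared error and worst-case coverage error.

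*AMS classification:* Primary 62G05; secondary 62G15, 62G30.

*Key words and phrases:* Quantile estimation, exact coverage, surrogate models, importance sampling, rate of convergence, lower bounds.

## 1 Introduction

Consider a computer experiment with outcome $Y=m(X)$. The input $X$ has a density on $\mathbb R^d$ and is cheap to sample, whereas $m:\mathbb R^d\to\mathbb R$ may be evaluated only $n$ times. Let $G$ be the cumulative distribution function (cdf) of $Y$, let $\alpha\in(0,1)$, and let
$$q=\inf\{y\in\mathbb R: G(y)\ge\alpha\}.$$
An estimate $\hat q$ of $q$ usually serves to announce that a new outcome will not exceed $\hat q$ with probability $\alpha$. Let $\mathcal M$ be the set of all measurable $m$ for which $G$ is continuous. We say that $\hat q$ has *exact coverage* $\alpha$ if
$$\mathbf P\{m(X)\le \hat q\}=\mathbf E\,G(\hat q)=\alpha\qquad\text{for every } m\in\mathcal M, \tag{1}$$
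where $X$ is independent of $\hat q$.

The classical solution of (1) goes back to Wilks (1941). The order statistics of $n$ independent copies of $Y$ satisfy $\mathbf E\,G(Y_{(i)})=i/(n+1)$, where $Y_{(0)}=-\infty$ and $Y_{(n+1)}=\infty$. So, with $V$ uniform on $(0,1)$,
$$\hat q=Y_{(\lfloor (n+1)\alpha+V\rfloor)} \tag{2}$$
has exact coverage. Its accuracy is given by $n\,\mathbf E|G(\hat q)-\alpha|^2\to\alpha(1-\alpha)$.

More accurate estimates use a cheap approximation (surrogate) $m_n$ of $m$. It can serve as a control variate (Hesterberg and Nelson (1998)), define strata (Cannamela, Garnier and Iooss (2008)), replace $m$ altogether (Enss et al. (2016)), or define an importance sampling density (Kohler et al. (2018)).

Our starting point is Kohler and Tent (2016). They assume that
$$|m_n(x)-m(x)|\le\frac{\delta_n}{2}+\frac12\,|q-m(x)|\qquad(x\in K_n) \tag{3}$$
on a compact set $K_n$, that an initial estimate $\tilde q_n$ is available, and that
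$$|\tilde q_n-q|=O_{\mathbf P}(\eta_n),\qquad \Delta_n:=\delta_n+\log(n)\,\eta_n\to0,\qquad \mathbf P\{X\notin K_n\}=o(\Delta_n). \tag{4}$$
Within $K_n$ they sample only where $m_n$ is close to $\tilde q_n$, and they take an order statistic at a shifted level. If $Y$ has a continuous density which is positive at $q$, the error is
$$O_{\mathbf P}\big(\Delta_n/\sqrt n\big). \tag{5}$$
For $(p,C)$-smooth $m$ this is $n^{-1/2-p/d}$ up to a logarithmic factor.

In their engineering example, Kohler and Tent use this estimate as the endpoint of an interval that should contain $Y$ with probability $0.95$. However, nothing like (1) holds for it. If $m$ is large on the part of $K_n$ where the surrogate is small, the sample never notices, and the coverage can be close to zero. Condition (3) excludes this, but it cannot be verified for a black box. We therefore ask: *can one keep the rate (5) when the surrogate is good, and have exact coverage whether it is good or not?*

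The closest results known to us come from conformal prediction (Vovk, Gammerman and Shafer (2005)). The weighted method of Tibshirani et al. (2019) and the stratum-wise method discussed by Wieczorek (2023) give bounds which depend on the new input, rather than one number. For the quantile of a stratified sample, Theorem 4.1 in Bhattacharyya and Barber (2024) shows that the coverage is at least $\alpha$ minus the largest sample weight. Raising the level by this weight gives the inequality "$\ge$" in (1). But the largest weight is at least $1/n$, so this correction destroys the rate $n^{-1/2-p/d}$ as soon as $p>d/2$.

In this paper we answer the question affirmatively. Our estimate has exact coverage at all levels simultaneously and is monotone in the level. Its mean squared error on the probability scale is $O(1/n)$ for every surrogate, and at the level $\alpha$ it attains (5). Like the estimate of Kohler and Tent, it needs samples of $X$ but no exact integrals.

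The estimate adjusts its level using observed values of $m$, and we show that no choice of weights and level made in advance can replace this. For a weighted sample quantile of that kind, a worst-case coverage error $o(1/n)$ rules out any improvement on the variance of (2), even at a single function $m$. We find the whole trade-off. For the median, a worst-case coverage error $\kappa/n$ allows the root mean squared error of (2) to be multiplied by $(1-2\kappa)_+$, and by no smaller factor.

We write $z_+=\max\{z,0\}$, $I_A$ for the indicator of $A$, and $A\triangle B$ for the symmetric difference. $\Phi$ and $\varphi$ are the standard normal cdf and density. We set $G(-\infty)=0$ and $G(\infty)=1$. For $p=l+s$ with $l\in\mathbb N_0$ and $0<s\le1$, a function is $(p,C)$-smooth if its partial derivatives of order $l$ are Hölder continuous with exponent $s$ and constant $C$. The letter $c$ denotes positive constants which may change from line to line.

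Section 2 contains the estimate and a general error bound, Section 3 the rates of convergence, and Section 4 the lower bounds. The proofs follow in Section 5.

## 2 A general coverage identity and error bound

We spend $2\lceil n/3\rceil$ evaluations on a surrogate $m_n$, which may be any measurable function. In this section we condition on these evaluations, so $m_n$ is fixed. Let $n_3=n-2\lceil n/3\rceil$ and
$$k=\lfloor n_3/11\rfloor,\qquad J=\lfloor k^{1/4}\rfloor,\qquad k_j=\lfloor k/j^2\rfloor\quad(j=1,\dots,J).$$
The estimate has two parameters, $N\in\mathbb N$ and $0<\gamma<\min\{\alpha,1-\alpha\}/5$.

**Sampling.** A *draw from an interval* $B\subseteq(0,1]$ is obtained as follows. Generate $U$ uniformly on $B$ and $N$ new independent copies of $X$. Sort the copies by their values of $m_n$, breaking ties at random, and return the one in position $\lceil NU\rceil$. This is a form of ranked set sampling (McIntyre (1952)). A draw from $(0,1]$ has exactly the distribution of $X$.

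**Stages.** In stage $j\le J$ we cut $(0,1]$ at the points
$$i/k_j\qquad\text{and}\qquad \alpha-5\gamma+10\gamma\, i/k_j\qquad(i=0,\dots,k_j)$$
into at most $3k_j$ left-open intervals $B_i$, of lengths $w_i\le1/k_j$. From each $B_i$ we take two independent draws $Z_i,Z_i'$, and we compute $Y_i=m(Z_i)$ and $Y_i'=m(Z_i')$. For $0<b<1$ set
$$\hat G_j(y)=\sum_i w_i\,I_{\{Y_i\le y\}},\qquad T_j(b)=\inf\{y:\hat G_j(y)\ge b\}.$$
Let $i^*$ be the index with $T_j(b)=Y_{i^*}$. We estimate the coverage of $T_j(b)$ by
$$L_j(b)=\hat G_j(Y_{i^*})-w_{i^*}\,I_{\{Y'_{i^*}<Y_{i^*}\}}. \tag{6}$$
At the endpoints we put $T_j(0)=-\infty$, $L_j(0)=0$, $T_j(1)=\infty$ and $L_j(1)=1$. Different stages use independent samples.

**Levels.** We define functions $\beta_j:[0,1]\to[0,1]$ recursively, starting with $\beta_1(b)=b$. Given $\beta_j$, let $a_j=\beta_j(\alpha)$. Form a grid by dividing $[0,a_j]$ into $\lfloor k_ja_j/2\rfloor$ equal parts and $[a_j,1]$ into $\lfloor k_j(1-a_j)/2\rfloor$ equal parts.

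Let $\bar L_j$ be the piecewise linear interpolant of $L_j$ on this grid. Let $\bar T_j=T_j$ on the grid. For $b$ between consecutive grid points $b^-$ and $b^+$, let $\bar T_j(b)=T_j(b^+)$ if $V_j<(b-b^-)/(b^+-b^-)$, and $\bar T_j(b)=T_j(b^-)$ otherwise. Here $V_j$ is an independent uniform variable which is the same for all $b$. Then set
$$\beta_{j+1}(b)=2\beta_j(b)-\bar L_j(\beta_j(b)). \tag{7}$$
Finally, let $\bar T_{J+1}(b)$ be the estimate (2) at level $b$, computed from $k$ new independent copies of $Y$.

**The estimate.** Let $S$ be independent of everything else, with $\mathbf P\{S=j\}=2^{-j}$ for $j\le J$ and $\mathbf P\{S=J+1\}=2^{-J}$. We define
$$\hat q_{n,b}=\bar T_S(\beta_S(b))\qquad(0<b<1).$$
This takes at most $6\sum_jk_j+k\le11k\le n_3$ evaluations of $m$.

At the level $b=\alpha$ no interpolation occurs, and the rule is simple. In stage $j$ toss a fair coin. On heads return $T_j(a_j)$. On tails go on with the level $a_{j+1}=2a_j-L_j(a_j)$, which compensates the coverage error that heads would have caused.

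To describe the quality of $m_n$, let $F_n$ be the cdf of $m_n(X)$ and let $V$ be an independent uniform variable. Then
$$R=(1-V)\,F_n(m_n(X)-)+V\,F_n(m_n(X))$$
is uniform on $(0,1)$. It is the rank which the surrogate assigns to $X$, whereas the true rank is $G(Y)$. We also set
$$\rho=\sup_{y\in\mathbb R}\mathbf P\big(\{m(X)\le y\}\triangle\{m_n(X)\le y\}\big)\le1.$$

**Theorem 1** *There are constants $n_0,c_1,c_2>0$, depending only on $\alpha$, such that the following holds for all $n\ge n_0$, all $m\in\mathcal M$ and all $m_n$, $\gamma$ and $N$ as above.*

*a) The function $b\mapsto\hat q_{n,b}$ is nondecreasing, it is finite on $[c_1n^{-1/4},1-c_1n^{-1/4}]$, and*
$$\mathbf P\{m(X)\le\hat q_{n,b}\}=b\qquad\text{for all }b\in(0,1).$$

*b) For all $b\in(0,1)$,*
$$\mathbf E\,|G(\hat q_{n,b})-b|^2\le c_1\left(\frac{\rho+N^{-1/2}}{n}+\frac1{n^2}\right).$$

*c) Assume that $N\ge\gamma^{-2}\log(n/\gamma)$ and that almost surely*
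$$R\le\alpha-4\gamma\ \Rightarrow\ G(Y)\le\alpha-\gamma,\qquad R>\alpha+4\gamma\ \Rightarrow\ G(Y)>\alpha+\gamma. \tag{8}$$
*Then*
$$\mathbf E\,|G(\hat q_{n,\alpha})-\alpha|^2\le c_1\left(\frac{\gamma^2}{n}+\exp(-c_2n^{1/4})\right).$$

**Remark 1.** Parts a) and b) need no assumption on the surrogate. If $m_n$ is useless or $\gamma$ is badly chosen, the coverage remains exact and the root mean squared error remains $O(n^{-1/2})$. Since the bounds hold in mean square, the coverage is not obtained by hiding large errors in rare events. We have not optimized the constants, and the value of $n_0$ given by the proof is large.

**Remark 2.** The unbiasedness of (6) is proved by the exchange argument of conformal prediction, which Bhattacharyya and Barber (2024) applied to strata to obtain their inequality. We use it as an identity whose right-hand side can be observed. Removing a bias by a random number of stages is a familiar device in Monte Carlo methods, cf., e.g., Rhee and Glynn (2015). Here the corrections act on the level, and the last stage keeps the cost bounded.

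## 3 Rates of convergence for local and global surrogates

We apply Theorem 1 to two kinds of surrogates. The first satisfies only the local condition (3). The second is a piecewise polynomial interpolant of degree $\lceil p\rceil-1$ in each variable on a uniform grid in $[0,1]^d$. For $(p,C)$-smooth $m$, Taylor's theorem bounds its supremum norm error by $c_3Cn^{-p/d}$, where $c_3=c_3(p,d)$.

In both cases we take $N=\lceil\gamma^{-2}\log(n/\gamma)\rceil$. By Theorem 1 a), the resulting estimates have exact coverage on all of $\mathcal M$, whether or not the assumptions below hold.

**Theorem 2** *a) Assume that $m(X)$ has a continuous density $g$ with $g(q)>0$, that (3) and (4) hold, and that $\Delta_n\ge n^{-r}$ for some $r>0$. Redefine $m_n$ as $\tilde q_n$ outside $K_n$ and let $\gamma=c_0\Delta_n$, where $c_0\ge10\,g(q)$. If $\delta_n=O(\eta_n)$, any $c_0>0$ may be used. Then*
$$|\hat q_{n,\alpha}-q|=O_{\mathbf P}\left(\frac{\delta_n+\log(n)\,\eta_n}{\sqrt n}\right).$$

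*b) Assume that $X$ takes values in $[0,1]^d$, that $m$ is $(p,C)$-smooth, and that $m(X)$ has a density bounded by $g^*$. Let $m_n$ be the interpolant above and let $\gamma=c_3Cg^*n^{-p/d}$. Then*
$$\mathbf E|G(\hat q_{n,\alpha})-\alpha|^2=O\big(n^{-1-2p/d}\big),\qquad \sup_{0<b<1}\mathbf E|G(\hat q_{n,b})-b|^2=O\big(n^{-1-p/d}+n^{-2}\big).$$

**Remark 3.** For the spline surrogate in Theorem 2 of Kohler and Tent (2016), $\delta_n$ and $\eta_n$ have the same order. So $c_0=1$ gives their rate, including the logarithmic factor. We use at most $nN=O(n\Delta_n^{-2}\log n)$ cheap samples of $X$. Up to logarithms, this is the number they need for the Monte Carlo estimate of their level.

## 4 Lower bounds

A *weighted order statistic* is an estimate of the form
$$\hat q_n=\inf\Big\{y\in\mathbb R:\ \sum_{i=1}^nw_i\,I_{\{m(Z_i)\le y\}}\ge\theta\Big\}, \tag{9}$$
where the points $Z_i$, the weights $w_i\ge0$ and the level $\theta$ have an arbitrary joint distribution which does not depend on $m$. This class contains (2) and the usual quantile estimates based on importance sampling, stratification, Latin hypercubes and randomized quasi-Monte Carlo points, with any given surrogate. The worst-case coverage error of (9) is
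$$\tau_n=\sup_{m\in\mathcal M}\big|\mathbf P\{m(X)\le\hat q_n\}-\alpha\big|.$$
Let $\alpha_*=\min\{\alpha,1-\alpha\}$, and for $\kappa\ge0$ set
$$h(z)=z\left(\sqrt{\alpha-z}+\sqrt{1-\alpha-z}\right)^2,\qquad v_\alpha(\kappa)=\max_{0\le z\le\alpha_*}\big(h(z)-4\kappa z\big).$$

**Theorem 3** *Fix $m_0\in\mathcal M$. Let $G_0$ be the cdf of $m_0(X)$, and let $\mathbf E_0$ denote expectation for $m=m_0$.*

*a) If a weighted order statistic has coverage at least $\alpha$ for every $m\in\mathcal M$, then*
$$\mathbf E_0\big(G_0(\hat q_n)-\alpha\big)_+\ge\min\left\{\frac{\alpha}{6(n+1)},\frac{1-\alpha}{2}\right\}.$$

*b) Every sequence of weighted order statistics with $\limsup_n n\tau_n\le\kappa$ satisfies*
$$\liminf_{n\to\infty}\ n\,\mathbf E_0|G_0(\hat q_n)-\alpha|^2\ge v_\alpha(\kappa).$$

*c) For every $\kappa\ge0$ there is a sequence of weighted order statistics, depending on $m_0$, with $\limsup_n n\tau_n\le\kappa$ and $n\,\mathbf E_0|G_0(\hat q_n)-\alpha|^2\to v_\alpha(\kappa)$.*

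**Remark 4.** The Cauchy–Schwarz inequality gives $h(z)\le\alpha(1-\alpha)$, with equality at $z=\alpha(1-\alpha)$. Hence $v_\alpha(0)=\alpha(1-\alpha)$. So if $\tau_n=o(1/n)$, even a perfect surrogate does not allow (9) to improve on (2). Furthermore,
$$v_\alpha(\kappa)>0\iff\kappa<\kappa^*:=\tfrac14\big(\sqrt\alpha+\sqrt{1-\alpha}\big)^2,\qquad v_{1/2}(\kappa)=\big(\tfrac12-\kappa\big)_+^2 .$$
The function $h$ is the variance of a two-strata sample under optimal allocation, cf. formula (21) in Cannamela, Garnier and Iooss (2008). A distant predecessor of the case $\kappa=0$ is the characterization of order statistics by Robbins (1944). It concerns i.i.d. samples and requires the whole distribution of $G(\hat q_n)$ to be free of $G$.

**Remark 5.** Parts a) and b) also hold if the design depends on the values of $m$ on a fixed finite set and the $Z_i$ have densities. Indeed, any $m\in\mathcal M$ can be made equal to $m_0$ on this set without changing $G$ or, almost surely, the $m(Z_i)$. Hence the spline based estimate of Kohler and Tent cannot be given exact coverage at a rate faster than $n^{-1/2}$ in mean square by deriving a different sampling density, weights or level from the surrogate.

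Our last result applies to arbitrary procedures, which may choose their points sequentially and at random. It shows that the term $1/n^2$ in Theorem 1 b) is unavoidable.

**Theorem 4** *Let $0<b<b'<1$ with $b'-b=1/(6(n+1))$. Assume that a procedure uses at most $n$ evaluations and returns estimates $\hat q_b\le\hat q_{b'}$ with exact coverage $b$ and $b'$. Then, for every $m_0\in\mathcal M$,*
$$\mathbf E_0|G_0(\hat q_b)-b|+\mathbf E_0|G_0(\hat q_{b'})-b'|\ge\frac1{24(n+1)}.$$

**Remark 6.** For $p\ge d$, the uniform bound in Theorem 2 b) is therefore optimal among monotone families with exact coverage. For $p>d$, the quantiles of $m_n(X)$ have the smaller error $O(n^{-p/d})$ at all levels. Thus exact coverage limits the accuracy of a whole quantile function to $1/n$, although it imposes no such limit at one chosen level.

## 5 Proofs

We use the inequalities of Hoeffding and Bernstein in the following form. If $H=\sum_iw_i\xi_i$ with independent $\xi_i\in\{0,1\}$ and $0\le w_i\le w$, then for $t>0$
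$$\mathbf P\{\pm(H-\mathbf EH)\ge t\}\le\min\left\{\exp\Big(-\frac{2t^2}{\sum_iw_i^2}\Big),\ \exp\Big(-\frac{t^2}{2\,\mathbf{Var}H+2wt/3}\Big)\right\}. \tag{10}$$

### 5.1 Proof of Theorem 1

**Lemma 1** *For $m\in\mathcal M$, $j\le J$ and $0<b<1$ we have $\mathbf E\,L_j(b)=\mathbf E\,G(T_j(b))$ and, almost surely, $|L_j(b)-b|\le w_{i^*}$.*

**Proof.** Since a draw from $(0,1]$ is distributed as $X$, we have $G(y)=\sum_iw_i\mathbf P\{Y_i\le y\}$. In particular, all $Y_i$ and $Y_i'$ have continuous distributions, so almost surely there are no ties. Since $y\le T_j(b)$ is equivalent to $\hat G_j(y-)<b$,
$$\mathbf E\,G(T_j(b))=\sum_iw_i\,\mathbf P\{Y_i'\le T_j(b)\}=\sum_iw_i\,\mathbf P\Big\{\sum_{l\ne i}w_lI_{\{Y_l<Y_i'\}}+w_iI_{\{Y_i<Y_i'\}}<b\Big\}.$$
Exchanging $Y_i$ and $Y_i'$ in the $i$-th term gives
$$\mathbf E\,G(T_j(b))=\mathbf E\sum_iw_i\,I_{\{\hat G_j(Y_i-)+w_iI_{\{Y_i'<Y_i\}}<b\}}.$$
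We have $\hat G_j(Y_{i^*}-)<b\le\hat G_j(Y_{i^*})$. So the outer indicator equals $1$ if $Y_i<Y_{i^*}$, equals $0$ if $Y_i>Y_{i^*}$, and equals $I_{\{Y'_{i^*}>Y_{i^*}\}}$ if $i=i^*$. Hence the sum is $L_j(b)$. The second assertion holds because $b$ and $L_j(b)$ both lie in $[\hat G_j(Y_{i^*}-),\hat G_j(Y_{i^*})]$. □

**Proof of Theorem 1.** For $j\le J$ we have
$$k_j\ge\frac{k}{2j^2}\ge\frac{\sqrt k}{2},\qquad \sum_{i\le j}\frac1{k_i}\le\frac{2j^3}{k}\le2k^{-1/4}. \tag{11}$$

*Step 1: the construction is well defined and monotone.* Suppose that $\beta_j:[0,1]\to[0,1]$ is nondecreasing and that $|\beta_j(b)-b|\le\sum_{i<j}1/k_i$ for all $b$. By (11), for large $n$ both $k_ja_j$ and $k_j(1-a_j)$ are at least $2$. So the grid exists, and its gaps lie in $[2/k_j,4/k_j]$.

Lemma 1 gives $|\bar L_j(b)-b|\le1/k_j$ on the grid, and hence everywhere. Over a gap of length $\ell$, the increment of $\bar L_j$ is at most $\ell+2/k_j\le2\ell$. Thus $b\mapsto2b-\bar L_j(b)$ is nondecreasing. It fixes $0$ and $1$ and moves no point by more than $1/k_j$. This proves the induction hypothesis for $j+1$.

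Each $\bar T_j$ is nondecreasing, so $b\mapsto\hat q_{n,b}$ is nondecreasing. For $j\le J$ we have moreover
$$\bar T_j(\beta_j(b))=T_j(b_j)\quad\text{with}\quad|b_j-b|\le8j^3/k, \tag{12}$$
where $b_j$ is independent of the sample of stage $j$. Together with $|\beta_{J+1}(b)-b|\le2k^{-1/4}$, this gives the finiteness claimed in a).

*Step 2: the coverage is exact.* Given the earlier stages, $\beta_j$ and the grid of stage $j$ are fixed. Averaging over $V_j$ and using Lemma 1 and (7), we get for $j\le J$
$$\mathbf E\,G(\bar T_j(\beta_j(b)))=\mathbf E\,\bar L_j(\beta_j(b))=2\,\mathbf E\beta_j(b)-\mathbf E\beta_{j+1}(b).$$
Since (2) has exact coverage, $\mathbf E\,G(\bar T_{J+1}(\beta_{J+1}(b)))=\mathbf E\beta_{J+1}(b)$. Therefore
$$\mathbf E\,G(\hat q_{n,b})=\sum_{j=1}^J\Big(2^{1-j}\,\mathbf E\beta_j(b)-2^{-j}\,\mathbf E\beta_{j+1}(b)\Big)+2^{-J}\,\mathbf E\beta_{J+1}(b)=b.$$
This completes the proof of a).

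*Step 3: proof of b).* Fix $j\le J$. For $0<u<1$ set $H(u)=\sum_iw_iI_{\{G(Y_i)\le u\}}$. Then $\mathbf EH(u)=u$, and for $0<b<1$
$$G(T_j(b))\le u\iff H(u)\ge b. \tag{13}$$

Consider one draw, with uniform variable $U$, returned point $Z$ and surrogate rank $R_Z$. Sorting the $N$ copies of $X$ amounts to sorting their independent uniform ranks. Hence
$$R_Z\le u\iff U\le N_u/N, \tag{14}$$
where the number $N_u$ of ranks not exceeding $u$ is binomial with parameters $N$ and $u$.

Take the draw from $(0,1]$, so that $(Z,R_Z)$ is distributed as $(X,R)$. Let $y$ be the largest number with $G(y)=u$, and compare successively the four events
$$\{U\le u\},\qquad\{R_Z\le u\},\qquad\{m_n(Z)\le y\},\qquad\{m(Z)\le y\}=\{G(m(Z))\le u\}.$$
By (14), the first two differ with probability $\mathbf E|N_u/N-u|\le N^{-1/2}$. The second and third differ with probability $|u-F_n(y)|\le\rho$. The last two differ with probability at most $\rho$.

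Let $p_i=\mathbf P\{G(Y_i)\le u\}$. Bound $p_i(1-p_i)$ by $1-p_i$ if $B_i\subseteq(0,u]$ and by $p_i$ if $B_i\subseteq(u,1]$. At most one interval is of neither type. This yields
$$\mathbf{Var}H(u)\le\frac1{k_j}\sum_iw_i\,p_i(1-p_i)\le\frac1{k_j}\Big(2\rho+N^{-1/2}+\frac1{k_j}\Big)=:v_j.$$
By (10) and (13),
$$\mathbf P\{|G(T_j(b))-b|>t\}\le2\exp\Big(-\frac{t^2}{2v_j+2t/(3k_j)}\Big).$$
Since $v_j\ge k_j^{-2}$, integration gives $\mathbf E|G(T_j(b))-b|^2\le c\,v_j$. This is trivially true for $b\in\{0,1\}$ as well. With (11) and (12) we obtain
$$\mathbf E|G(\hat q_{n,b})-b|^2\le c\sum_{j=1}^J2^{-j}\Big(\frac{j^2(\rho+N^{-1/2})}{k}+\frac{j^6}{k^2}\Big)+2^{-J},$$
which implies b).

*Step 4: one stage under condition (8).* Set $\epsilon=\exp(-2N\gamma^2)\le\gamma^2/n^2$. Call $B_i$ left, central or right according to whether it lies in $(0,\alpha-5\gamma]$, $(\alpha-5\gamma,\alpha+5\gamma]$ or $(\alpha+5\gamma,1]$.

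By (14) and (10), a draw from a left interval has $R_Z>\alpha-4\gamma$ with probability at most $\epsilon$. Likewise, a draw from a right interval has $R_Z\le\alpha+4\gamma$ with probability at most $\epsilon$. Let $E_j$ be the event that, in stage $j$, $G(Y_i)\le\alpha-\gamma$ for all left intervals and $G(Y_i)>\alpha+\gamma$ for all right intervals. By (8), $\mathbf P(E_j^c)\le3k\epsilon$.

For $|u-\alpha|\le\gamma$ set
$$H^*(u)=\alpha-5\gamma+\sum_{i\text{ central}}w_i\,I_{\{G(Y_i)\le u\}}.$$
Then $H^*(u)=H(u)$ on $E_j$, and $|\mathbf EH^*(u)-u|\le\epsilon$. The central weights satisfy $w_i\le10\gamma/k_j$ and $\sum w_i^2\le100\gamma^2/k_j$. For $|a-\alpha|\le\gamma/4$ and $0<t\le\gamma/4$, we apply (13) and (10) with $u=a\pm(t+\epsilon)$ and get
$$\mathbf P\big(E_j\cap\{|G(T_j(a))-a|>t+\epsilon\}\big)\le2\exp\Big(-\frac{k_jt^2}{50\gamma^2}\Big). \tag{15}$$

*Step 5: proof of c).* Let $D_j$ be the event that, for all $l\le j$, $E_l$ holds and $|G(T_l(a_l))-a_l|\le\gamma/4+\epsilon$. Let $D_0$ be the sure event. We claim that for large $n$
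$$|a_j-\alpha|\le10\gamma\sum_{l<j}\frac1{k_l}\le\frac\gamma4\qquad\text{on }D_{j-1}. \tag{16}$$
The second inequality follows from (11). For the first, suppose that (16) holds for $j$ and that $D_j$ occurs. Then $|G(T_j(a_j))-\alpha|<\gamma$. Because $E_j$ holds, the index $i^*$ belonging to $a_j$ is central. Since $a_j$ is a grid point, Lemma 1 gives $|a_{j+1}-a_j|=|a_j-L_j(a_j)|\le10\gamma/k_j$. This proves (16) by induction.

Now apply (15) conditionally on the earlier stages. The choice $t=\gamma/4$ shows
$$\mathbf P(D_j^c)\le j\big(3k\epsilon+2e^{-\sqrt k/1600}\big).$$
Integrating (15) over $t\le\gamma/4$ and using (16) and (11) shows
$$\mathbf E\big\{|G(T_j(a_j))-\alpha|^2I_{D_j}\big\}\le c\Big(\frac{\gamma^2j^2}{k}+\epsilon^2+\frac{\gamma^2j^6}{k^2}\Big).$$
We multiply both bounds by $2^{-j}$, sum over $j\le J$, and add $2^{-J}$ for the last stage. Since $k\epsilon\le\gamma^2/n$, this proves c). □

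### 5.2 Proof of Theorem 2

a) Let $t=\gamma/g(q)$. For large $n$ we have $\delta_n\le t/10$ and $\mathbf P\{X\notin K_n\}\le\gamma/10$. The event $|\tilde q_n-q|\le t/10$ has probability tending to one, and we verify (8) on it. We use that $G(q+\lambda t)=\alpha+\lambda\gamma+o(\gamma)$ for each fixed $\lambda$, and that the functions $y\mapsto y\pm|y-q|/2$ are increasing.

Suppose that $G(m(x))>\alpha-\gamma$. Then $m(x)>q-1.1\,t$. Hence $m_n(x)>q-1.7\,t$, by (3) if $x\in K_n$, and because $m_n(x)=\tilde q_n$ otherwise. On the other hand, (3) shows that $x'\in K_n$ and $m(x')\le q-3.5\,t$ imply $m_n(x')\le q-1.7\,t$. So the surrogate rank of $x$ is at least
$$F_n(q-1.7\,t)\ge G(q-3.5\,t)-\gamma/10>\alpha-4\gamma.$$
This proves the first implication in (8). The second is symmetric.

Theorem 1 c) and $\Delta_n\ge n^{-r}$ now give $|G(\hat q_{n,\alpha})-\alpha|=O_{\mathbf P}(\Delta_n/\sqrt n)$. The assertion follows because $g$ is bounded away from zero near $q$.

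b) Let $\delta=c_3Cn^{-p/d}$. From $|m_n-m|\le\delta$ we get $G(Y-2\delta)\le R\le G(Y+2\delta)$. Hence $|R-G(Y)|\le2g^*\delta=2\gamma$, which implies (8). Furthermore $\rho\le2\gamma$ and $N^{-1/2}\le\gamma$. Theorem 1 b) and c) give the result. □

### 5.3 Proof of Theorem 3

The idea is to write the coverage as a line integral. A small coverage error makes this integral almost independent of the path, and this ties the error at $m_0$ to the error at a very noisy function.

Fix an estimate (9). Attach independent uniform variables to the distinct points among $Z_1,\dots,Z_n$, and let $V_i$ be the one attached to $Z_i$. For measurable $f:\mathbb R^d\to[0,1]$ set
$$\Psi(f)=\mathbf P\Big\{\sum_{i=1}^nw_i\,I_{\{V_i\le f(Z_i)\}}\ge\theta\Big\}.$$
Write $U_0=G_0\circ m_0$, and write $\hat u=G_0(\hat q_n)$ for the estimate applied to $m_0$. Then
$$\mathbf P_0\{\hat u\le u\}=\Psi(I_{\{U_0\le u\}})\qquad(0<u<1). \tag{17}$$
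A *path* is a family $(f_u)_{0\le u\le1}$ of such functions which is pointwise nondecreasing and right-continuous in $u$, with $f_1=1$ and $\mathbf Ef_u(X)=u$.

**Lemma 2** *For every path, $1-\int_0^1\Psi(f_u)\,du$ lies between the infimum and the supremum of $\mathbf P\{m(X)\le\hat q_n\}$ over $m\in\mathcal M$.*

**Proof.** Let $\psi(x,v)=\inf\{u:f_u(x)\ge v\}$. Then $\psi(x,v)\le u$ if and only if $v\le f_u(x)$. So $\psi(X,V)$ is uniform if $V$ is uniform and independent of $X$.

Attach independent uniform variables $\xi_Q$ to the dyadic cubes $Q$ of side $2^{-r}$, and let $Q(x)$ be the cube containing $x$. With $\eta$ uniform on $(0,2^{-r})$, define the random function
$$m(x)=\psi(x,\xi_{Q(x)})+\eta\,x^{(1)}.$$
For fixed $(\xi_Q)$, level sets belonging to two different values of $\eta$ meet only within a hyperplane. Hence only countably many values of $\eta$ produce an atom, and $m\in\mathcal M$ almost surely.

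The average coverage over these functions is $\mathbf P\{\sum_iw_iI_{\{m(Z_i)<m(X)\}}<\theta\}$. As $r\to\infty$, distinct points among $X,Z_1,\dots,Z_n$ lie in distinct cubes with probability tending to one. Also $X\ne Z_i$ and $\psi(X,V)\ne\psi(Z_i,V_i)$ almost surely. So the average coverage converges to
$$\mathbf P\Big\{\sum_iw_i\,I_{\{\psi(Z_i,V_i)\le\psi(X,V)\}}<\theta\Big\}=1-\int_0^1\Psi(f_u)\,du.\qquad\square$$

**Proof of Theorem 3 a).** Let $e=\mathbf E_0(\hat u-\alpha)_+$ and $t=\alpha+2e$. We may assume $t<1$. Consider the path given by $f_u=(u/t)I_{\{U_0\le t\}}$ for $u\le t$ and $f_u=I_{\{U_0\le u\}}$ for $u>t$.

For $u\le t$, all $V_i$ are at most $u/t$ with conditional probability at least $(u/t)^n$. Hence $\Psi(f_u)\ge(u/t)^n\,\mathbf P_0\{\hat u\le t\}$, and $\mathbf P_0\{\hat u\le t\}\ge1/2$ by Markov's inequality. Lemma 2 and (17) yield
$$\alpha\le1-\int_t^1\mathbf P_0\{\hat u\le u\}\,du-\frac{t}{2(n+1)}=\mathbf E_0\max\{\hat u,t\}-\frac{t}{2(n+1)}\le\alpha+3e-\frac{\alpha}{2(n+1)}.\qquad\square$$

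**Proof of Theorem 3 b).** Fix $0<z<\alpha_*$ and $\epsilon>0$ with $2\epsilon<z$ and $z+\epsilon<\alpha_*$. From now on $(x,y)$ denotes a point of $D=[0,\alpha]\times[0,1-\alpha]$. Define
$$f_{x,y}=\begin{cases}\min\{1,\ x/(\alpha-2\epsilon)\}&\text{on }\{U_0\le\alpha-2\epsilon\},\\ I_{\{U_0\le x\}}&\text{on }\{\alpha-2\epsilon<U_0\le\alpha\},\\ I_{\{U_0\le\alpha+y\}}&\text{on }\{\alpha<U_0\le\alpha+2\epsilon\},\\ (y-2\epsilon)_+/(1-\alpha-2\epsilon)&\text{on }\{U_0>\alpha+2\epsilon\},\end{cases}$$
and $\phi(x,y)=\Psi(f_{x,y})$. By (17),
$$\phi(\alpha-r,0)+1-\phi(\alpha,r)\le\mathbf P_0\{|\hat u-\alpha|\ge r\}\qquad(0<r\le2\epsilon). \tag{18}$$
Since $\mathbf Ef_{x,y}(X)=x+y$, every increasing staircase from $(0,0)$ to $(\alpha,1-\alpha)$ defines a path. By Lemma 2, the arc length integrals of $\phi$ along any two staircases differ by at most $2\tau_n$.

For a rectangle $Q\subseteq D$, let $\Gamma(\phi,Q)$ be the integral of $\phi$ over the left and top sides minus its integral over the bottom and right sides. Then $|\Gamma(\phi,Q)|\le2\tau_n$ and $\Gamma(1-\phi,Q)=-\Gamma(\phi,Q)$.

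*Step 1: transport from $m_0$ to the point $(\alpha-z,z)$.* For $0<t\le z$ set
$$Q_t^-=[\alpha-t-\epsilon,\alpha-t]\times[(t-\epsilon)_+,t],\qquad Q_t^+=[\alpha-t,\alpha-(t-\epsilon)_+]\times[t,t+\epsilon].$$
The upper right corner of $Q_t^-$ is the lower left corner of $Q_t^+$. So a staircase can pass each of the two rectangles on either side, and
$$\Gamma(\phi,Q_t^-)+\Gamma(1-\phi,Q_t^+)\le2\tau_n. \tag{19}$$

We integrate over $t\in(0,z]$, using the coordinates $r=\alpha-x-y$ and $y$. The sides of $Q_t^-$ sweep out the following regions, each with Jacobian one:

- top side: $0\le r\le\epsilon$ and $0\le y\le z$;
- right side: $0\le r\le\epsilon$ and $0\le y\le z-r$;
- left side: $\epsilon\le r\le2\epsilon$ and $0\le y\le z+\epsilon-r$;
- bottom side, for $t\ge\epsilon$: $\epsilon\le r\le2\epsilon$ and $0\le y\le z-\epsilon$.

With the signs in $\Gamma$, these regions add up to $Q_z^-$. For $t<\epsilon$ the bottom side lies on the line $y=0$. Therefore
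$$\int_0^z\Gamma(\phi,Q_t^-)\,dt=\iint_{Q_z^-}\phi-\int_0^\epsilon\!\!\int_0^\epsilon\phi(\alpha-s-t,0)\,ds\,dt.$$
The reflection $(x,y)\mapsto(\alpha-y,\alpha-x)$ maps $Q_t^-$ to $Q_t^+$, and it interchanges left with top and bottom with right. So the same identity holds for $1-\phi$ and $Q_t^+$, with $1-\phi(\alpha,s+t)$ in the last integral. From (18) and (19) we conclude
$$M_n:=\iint_{Q_z^-}\phi+\iint_{Q_z^+}(1-\phi)\le2\tau_nz+\frac12\,\mathbf E_0|\hat u-\alpha|^2. \tag{20}$$

*Step 2: the local limit.* Near $(\alpha-z,z)$, the function $f_{x,y}$ depends on $(x,y)$ only through
$$p_1=\frac{x}{\alpha-2\epsilon}\in(0,1)\qquad\text{and}\qquad p_2=\frac{y-2\epsilon}{1-\alpha-2\epsilon}\in(0,1).$$
Given the points, the weights and $\theta$, the event defining $\phi$ depends on at most $n$ independent Bernoulli variables, each with parameter $p_1$ or $p_2$. The Cauchy–Schwarz inequality applied to the score gives $|\partial\phi/\partial p_l|\le\sqrt{n/(p_l(1-p_l))}$. So the functions
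$$\phi_n(s,t)=\phi\big(\alpha-z+s/\sqrt n,\ z+t/\sqrt n\big)$$
are uniformly Lipschitz on compact sets.

Pass to a subsequence along which $n\,\mathbf E_0|\hat u-\alpha|^2$ tends to its lower limit and $\phi_n\to\phi_\infty$ locally uniformly. For each fixed rectangle we have $|\Gamma(\phi_n,Q)|\le2\tau_n\sqrt n\to0$, so $\Gamma(\phi_\infty,Q)=0$. But $\Gamma(\phi_\infty,Q)$ is the derivative of $\iint_Q\phi_\infty$ under translation of $Q$ in the direction $(-1,1)$. Hence $\phi_\infty(s,t)=F(s+t)$ for some function $F$. By Fatou's lemma, along the subsequence,
$$\liminf nM_n\ge\int_0^\infty r\,\big(F(-r)+1-F(r)\big)\,dr. \tag{21}$$

*Step 3: a testing bound.* Let $p_1,p_2$ now denote the values at $(\alpha-z,z)$, and set
$$\sigma_1=\sqrt{(z-2\epsilon)(\alpha-z)},\qquad\sigma_2=\sqrt{(z-2\epsilon)(1-\alpha-z)},\qquad\sigma=\sigma_1+\sigma_2.$$
For $\lambda>0$, the arguments $\pm\lambda(\sigma_1,\sigma_2)$ of $\phi_n$ correspond to the parameters $p_l\pm\lambda\sqrt{p_l(1-p_l)/n}$. The log-likelihood ratio of these two hypotheses for one Bernoulli variable $\xi$ of type $l$ is
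$$\frac{2\lambda(\xi-p_l)}{\sqrt{np_l(1-p_l)}}+O(n^{-3/2}).$$
For both types it has mean $\pm2\lambda^2/n+O(n^{-3/2})$ and variance $4\lambda^2/n+O(n^{-3/2})$. By adding unused variables we may assume that there are exactly $n$ of them. By the Berry–Esseen theorem, the total log-likelihood ratio is then asymptotically normal with mean $\pm2\lambda^2$ and variance $4\lambda^2$, uniformly in the numbers of variables of the two types. The Neyman–Pearson lemma gives
$$F(-\lambda\sigma)+1-F(\lambda\sigma)\ge2(1-\Phi(\lambda)).$$
Hence the right-hand side of (21) is at least $\sigma^2/2$. Now (20) implies
$$\liminf_{n\to\infty}n\,\mathbf E_0|\hat u-\alpha|^2\ge\sigma^2-4\kappa z.$$
As $\epsilon\to0$ we have $\sigma^2\to h(z)$. Taking the supremum over $z$ finishes the proof. □

**Proof of Theorem 3 c).** By part b), the continuity of $v_\alpha$ and a diagonal argument, it suffices to treat $\kappa<\kappa^*$ and to reach the limit $v_\alpha(\kappa)+\eta$ for an arbitrary $\eta>0$. We use two strata and add noise to the weights, so that the total variance becomes linear on the line $x+y=\alpha$.

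*Step 1: the estimate.* Let $z_0$ maximize $h(z)-4\kappa z$. Then $0<z_0<\alpha_*$. Indeed, the maximum is positive, $h(0)=0$, and at $\alpha_*$ either $h$ vanishes (if $\alpha=1/2$) or $h'=-\infty$. Define
$$\nu=\frac{\sqrt{\alpha-z_0}}{\sqrt{\alpha-z_0}+\sqrt{1-\alpha-z_0}},\qquad v(x,y)=\frac{x(\alpha-x)}{\nu}+\frac{y(1-\alpha-y)}{1-\nu},$$
$$s(y)=\sqrt{\eta+\frac{(y-z_0)^2}{\nu(1-\nu)}},\qquad\Sigma(x,y)=v(x,y)+s(y)^2,\qquad e(y)=\kappa+\frac{2y-\alpha}{2\nu}.$$
By the Cauchy–Schwarz inequality, $v(\alpha-z,z)\ge h(z)$ on $[0,\alpha_*]$, with equality at $z_0$. So the quadratic polynomial $v(\alpha-z,z)-4\kappa z$ has value $v_\alpha(\kappa)$ and derivative zero at $z_0$. Its leading coefficient is $-1/(\nu(1-\nu))$. Hence $\Sigma(\alpha-z,z)=v_\alpha(\kappa)+\eta+4\kappa z$ for all real $z$. Since $\partial_y\Sigma$ does not depend on $x$, it follows that
$$s(0)^2=v_\alpha(\kappa)+\eta,\qquad\tfrac12\partial_x\Sigma-e=-\kappa-\frac{x+y-\alpha}{\nu},\qquad\tfrac12\partial_y\Sigma-e=\kappa. \tag{22}$$

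Take $\lfloor\nu n\rfloor$ independent points from the distribution of $X$ given $U_0(X)\le\alpha$, and the remaining points from its distribution given $U_0(X)>\alpha$. For a threshold $t$, let $\hat x$ be $\alpha$ times the fraction of the first sample with $m\le t$. Let $\hat y$ be $1-\alpha$ times the corresponding fraction of the second sample. With independent standard normal variables $\zeta_1,\zeta_2$, let $\hat q_n$ be the infimum of all $t$ such that
$$\hat x+\hat y+\frac{e(\hat y)}{n}\ge\alpha+\frac1{\sqrt n}\Big(\zeta_1\frac{\hat y-z_0}{\sqrt{\nu(1-\nu)}}+\zeta_2\sqrt\eta\Big).$$
This inequality is linear in $(\hat x,\hat y)$. The coefficient of $\hat y$ is negative with probability $O(e^{-n/c})$, and in that case we replace it by zero. Then $\hat q_n$ has the form (9).

For $m\in\mathcal M$ let $x(u)=\mathbf P\{U_0(X)\le\alpha,\ G(m(X))\le u\}$ and $y(u)=u-x(u)$. This is a curve from $(0,0)$ to $(\alpha,1-\alpha)$ with nondecreasing Lipschitz coordinates. Up to an error $O(e^{-n/c})$, we have $\mathbf P\{G(\hat q_n)\le u\}=\phi(x(u),y(u))$, where now
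$$\phi(x,y)=\mathbf E\,\Phi\Big(\frac{\sqrt n\,(\hat x+\hat y-\alpha+e(\hat y)/n)}{s(\hat y)}\Big).$$
Here $\hat x$ and $\hat y$ are independent scaled binomial variables with means $x$ and $y$.

*Step 2: an approximate potential for $\phi$.* Write $\bar f(x,y)=\mathbf Ef(\hat x,\hat y)$. Write $O^*(r_n)$ for a function on $D$ bounded in absolute value by $c\,r_n\exp(-n(x+y-\alpha)^2/c)$. Such bounds are preserved by shifts of the argument of size $O(1/n)$ and, by (10), by the map $f\mapsto\bar f$. Along any of the curves above, a term $O^*(r_n)$ integrates to $O(r_n/\sqrt n)$, uniformly in $m$.

With $\omega=\sqrt n\,(x+y-\alpha)/s(y)$, set
$$F=\Phi(\omega),\qquad K=\frac{\sqrt n\,\varphi(\omega)}{s(y)},\qquad\Pi=\frac{s(y)}{\sqrt n}\big(\omega\,\Phi(\omega)+\varphi(\omega)\big).$$
Differentiation gives
$$\partial_x\Pi=F,\qquad\partial_y\Pi=F+\frac{(s^2)'K}{2n}.$$
Moreover $K=O^*(\sqrt n)$, both $\partial_x^2\Pi$ and $\partial_y^2\Pi$ equal $K+O^*(1)$, and both $\partial_x^3\Pi$ and $\partial_y^3\Pi$ are $O^*(n)$. The Cauchy–Schwarz inequality gives $\mathbf E\{|\hat y-y|\,K(\hat x,\hat y)\}=O^*(1)$. Consequently,
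$$\phi=\bar F+\frac{e\,\bar K}{n}+O^*(1/n),\qquad\overline{\partial_y\Pi}=\bar F+\frac{(s^2)'\,\bar K}{2n}+O^*(1/n). \tag{23}$$

Write $\hat x=\hat x'+w\xi$, where $w=\alpha/\lfloor\nu n\rfloor$ and $\xi$ is one of the Bernoulli summands, with mean $x/\alpha$. Differentiating the binomial probabilities shows, for smooth $f$ and an independent uniform $V$, that
$$\partial_x\bar f=\frac1w\,\mathbf E\{f(\hat x'+w,\hat y)-f(\hat x',\hat y)\}=\mathbf E\,\partial_xf(\hat x'+wV,\hat y), \tag{24}$$
whereas $\overline{\partial_xf}=\mathbf E\,\partial_xf(\hat x'+w\xi,\hat y)$. Take $f=\Pi$ and expand both expressions around $\hat x'$. Since $w\,\mathbf E(V-\xi)=\partial_xv/(2n)+O(n^{-2})$, we get
$$\partial_x\bar\Pi=\overline{\partial_x\Pi}+\frac{\partial_xv}{2n}\,\bar K+O^*(1/n).$$
The same holds with $y$ in place of $x$. Inserting (22) and (23), and using $(x+y-\alpha)\bar K=O^*(1)$, we arrive at
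$$\partial_x\bar\Pi=\phi-\frac\kappa n\bar K+O^*(1/n),\qquad\partial_y\bar\Pi=\phi+\frac\kappa n\bar K+O^*(1/n). \tag{25}$$

*Step 3: coverage and mean squared error.* By (24) and its analogue in $y$, both partial derivatives of $\bar F$ equal $\bar K+O^*(1)$. Between $(0,0)$ and $(\alpha,1-\alpha)$, the function $\bar F$ increases by $1$ and $\bar\Pi$ increases by $1-\alpha$, both up to $O(e^{-n/c})$. Integrating along the curve of $m$ therefore gives $\int_0^1\bar K\,du=1+O(n^{-1/2})$. Integrating (25) then gives
$$\big|\mathbf E\,G(\hat q_n)-\alpha\big|\le\Big|1-\alpha-\int_0^1\phi(x(u),y(u))\,du\Big|+O(e^{-n/c})\le\frac\kappa n+O(n^{-3/2}),$$
uniformly in $m\in\mathcal M$. Thus $\limsup_nn\tau_n\le\kappa$.

For $m=m_0$ the curve is $x(u)=\min\{u,\alpha\}$, $y(u)=(u-\alpha)_+$. At $u=\alpha+r/\sqrt n$, the variances of $\hat x$ and $\hat y$ are $O(n^{-3/2})$. Hence $\mathbf P_0\{\sqrt n(\hat u-\alpha)\le r\}\to\Phi(r/s(0))$. By (10) we also have $\phi-I_{\{x+y>\alpha\}}=O^*(1)$, so the second moments converge. Their limit is $s(0)^2=v_\alpha(\kappa)+\eta$. □

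### 5.4 Proof of Theorem 4

Choose $y^*$ with $G_0(y^*)=(b+b')/2$, and let $\eta>0$. Partition $\mathbb R^d$ into $M$ sets of probability $1/M$, and mark each set independently with probability $\epsilon=1/(n+1)$. Let $m=y^*+(\eta/2)\arctan m_0$ on the marked sets and $m=m_0$ elsewhere. Then $m\in\mathcal M$, and $|m-y^*|<\eta$ on the marked sets.

Run the procedure on $m_0$. It visits at most $n$ of the sets, and $X$ lies in an unvisited set with probability at least $1-n/M$. In that case, with conditional probability at least
$$\epsilon(1-\epsilon)^n\ge\frac1{3(n+1)}=2(b'-b),$$
all visited sets are unmarked and the set containing $X$ is marked. The procedure then returns the same estimates for $m$ as for $m_0$. Exact coverage, averaged over the marks, gives
$$b'-b=\mathbf P\{\hat q_b<m(X)\le\hat q_{b'}\}\ge2(b'-b)\Big(\mathbf P_0\{\hat q_b<y^*-\eta,\ \hat q_{b'}>y^*+\eta\}-\frac nM\Big).$$
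Letting $M\to\infty$ and $\eta\to0$, we find $\mathbf P_0\{\hat q_b<y^*<\hat q_{b'}\}\le1/2$. Outside this event, $G_0(\hat q_b)-b$ or $b'-G_0(\hat q_{b'})$ is at least $(b'-b)/2$. So the sum of the two expected errors is at least $(b'-b)/4$. □
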